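\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xl}{\underline{x}}
\newcommand{\xr}{\overline{x}}

\title{Exponential Convergence of Policy Improvement under a Bounded
Drift-to-Volatility Ratio: A Comparison Principle Approach}
\author{Claude}
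\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Na, Jin, Xu and Yang on the
exponential convergence of the Policy Improvement Algorithm (PIA) for a
discounted, drift-controlled diffusion. As in their theorem, the drift is at
most $K$ times the volatility in absolute value, and a viscosity solution of the
Hamilton--Jacobi--Bellman (HJB) equation and classical iterates are given. These
are either bounded functions on $(0,1)$ or functions on a compact subinterval
with common boundary data. For every discount rate $\delta>0$, we show that one
iteration multiplies the uniform error by at most
$(\delta+16K^2)/(3\delta+16K^2)$. The proof adds to the new iterate a quadratic
function of the latest improvement and compares the sum with the solution. It
uses no backward stochastic differential equations and no gradient estimates.
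The stochastic SIS model of cyber risk satisfies the drift bound on compact
subintervals when its controls are bounded, but not on the whole of $(0,1)$.
\end{abstract}

\section{Introduction}

Stochastic control problems in risk management are usually solved numerically,
and the policy improvement method of \citet{howard} is a standard way to do so.
It alternates between computing the cost of a policy and minimizing the
Hamiltonian along that cost. \citet{na} use it to compute prevention and
recovery strategies for a cyber infection described by a stochastic
Susceptible-Infected-Susceptible (SIS) model. Their Theorem 4.1 states that the
iterates converge at an exponential rate. That theorem is the subject of this
paper.

For discounted Markov decision processes, the exponential rate has a short
explanation: a policy improvement step does at least as well as a value
iteration step, and the latter is a contraction \citep{puterman94}.
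\citet{cho} carry this argument over to a semi-discrete HJB equation, with a
factor that tends to one as the mesh is refined. For diffusions, convergence
was studied by \citet{puterman81} and \citet{jacka}. Later,
\citet{kerimkulov} obtained a global exponential rate on a finite horizon by
means of Backward Stochastic Differential Equations (BSDEs). The proof in
\citet{na} adapts theirs to an infinite horizon. It involves a change of
measure, existence and comparison theorems for infinite-horizon BSDEs, a
weighted $L^2$ contraction, and the identification of a BSDE solution with a
viscosity solution. At one step it also takes the discount rate large, although
the statement has no such restriction.

Simpler methods have been found for related problems. For entropy-regularized
control with a large discount rate, \citet{tran} obtain an exponential rate from
Schauder estimates, and \citet{ma} obtain a super-exponential rate from
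representation formulae for derivatives. For a general discount rate,
\citet{ma} prove convergence without a rate. More recently,
\citet[Theorem 3.1]{gomes} gave a short maximum principle proof of the
exponential rate on a finite horizon, the closest to ours in its tools. They
compare the squared error with auxiliary heat potentials of the gradient errors,
and remove a zeroth-order term with a weight $e^{-Ct}$. In a stationary problem,
the counterpart of this weight is again a large discount rate. The work closest
to ours in its idea is that of \citet{wangzhou}, who relate the error at a state
to the improvement made at that state. They allow controlled volatility and
unbounded coefficients, and obtain algebraic rates.

Our argument also plays the error against the improvement, and does so through
one explicit function. Its contributions are the following.
\begin{itemize}
\item We prove the theorem of \citet{na} from a single standard comparison
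principle, whose short proof is included. Of their assumptions we keep only the
bound on the drift-to-volatility ratio and the existence of a minimizing action.
As in their statement, the solution and the iterates are taken as given.
\item Under these hypotheses we obtain a contraction in the uniform norm at each
step. It holds for every discount rate and every initial policy, and its factor
is explicit.
\end{itemize}
The monotonicity of the iterates goes back to Howard. The penalization in the
comparison principle is standard \citep{cil}, and so is the use of a convex
change of unknown to absorb gradient terms \citep{gt}. The step we believe to
be new is the barrier \eqref{eq:barrier}, built from two consecutive iterates.

Section~\ref{sec:model} sets up the control problem, and Section~\ref{sec:hjb}
states the comparison principle. Section~\ref{sec:pia} proves the convergence
theorem and discusses the SIS model. Section~\ref{sec:end} concludes, and
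Appendix~\ref{app} proves the comparison principle.

\section{Controlled diffusion and mathematical formulation}\label{sec:model}

Let $U$ be a nonempty set of actions. For $u\in U$, let $b^u$ and $f^u$ be real
functions on $(0,1)$, the drift and the running cost. Fix $\delta>0$ and
$\sigma_0>0$, and put $\sigma(x)=\sigma_0x(1-x)$. The control problem is to
minimize
\[
\mathbb{E}_x\Big[\int_0^\infty e^{-\delta t}f^{u_t}(X_t)\,\mathrm{d}t\Big],
\qquad\text{where}\quad
\mathrm{d}X_t=b^{u_t}(X_t)\,\mathrm{d}t+\sigma(X_t)\,\mathrm{d}W_t .
\]
The convergence theorem concerns only the associated differential equations, so
the process $X$ plays no part in the proofs. For a twice differentiable function
$w$, write
\[
\cA^uw:=\delta w-\tfrac12\sigma^2w''-b^uw',\qquad
\cR^uw:=\cA^uw-f^u,\qquad
\cR w:=\sup_{u\in U}\cR^uw .
\]
A \emph{policy} is a map $\pi$ from states to $U$. The operators $\cA^\pi$ and
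$\cR^\pi$ use the action $\pi(x)$ at the point $x$. The HJB equation is
\begin{equation}\label{eq:hjb}
\cR v=0 .
\end{equation}

We work on a domain $D$, which is either $(0,1)$ or a compact interval
$\cO=[\xl,\xr]\subset(0,1)$ with $\xl<\xr$. Its interior is denoted by
$D^\circ$, and $\|\cdot\|$ is the supremum norm on $D$.

\begin{assumption}\label{as}
There is $K\ge0$ such that $|b^u(x)|\le K\sigma(x)$ for all $x\in D$ and
$u\in U$. For every $x\in D$ and $p\in\mathbb{R}$, the map
$u\mapsto b^u(x)p+f^u(x)$ has a minimizer in $U$.
\end{assumption}

Both conditions are contained in Assumptions 4.1 and 4.2(i) of \citet{na}. We do
not need their Lipschitz conditions on the coefficients or on the minimizer.

\section{Viscosity solutions and the comparison principle}\label{sec:hjb}

To treat \eqref{eq:hjb} and the equation of a fixed policy together, choose a
nonempty set $U_x\subset U$ for each $x\in D^\circ$, and put
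\[
Fw(x):=\sup_{u\in U_x}\cR^uw(x).
\]
The choice $U_x=U$ gives $F=\cR$, and $U_x=\{\pi(x)\}$ gives $F=\cR^\pi$.

\begin{definition}\label{def}
Let $w$ be continuous on an open set $G\subset D^\circ$. We say that $Fw\le0$
(respectively $Fw\ge0$) on $G$ \emph{in the viscosity sense} if
$F\varphi(x)\le0$ (respectively $F\varphi(x)\ge0$) whenever $x\in G$, $\varphi$
is $C^2$ near $x$, $\varphi(x)=w(x)$, and $\varphi\ge w$ (respectively
$\varphi\le w$) near $x$. A viscosity solution satisfies both inequalities.
\end{definition}

For $w\in C^2(G)$, the second derivative test shows that these inequalities are
equivalent to the pointwise ones. We only need to compare two functions of which
one is smooth, so no doubling of variables is required.

\begin{proposition}[Comparison principle]\label{prop}
Let Assumption~\ref{as} hold. Let $w_1,w_2$ be bounded and continuous on $D$,
and let $G\subset D^\circ$ be open. Suppose that
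\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $Fw_1\le0\le Fw_2$ on $G$ in the viscosity sense, and at least one of
$w_1,w_2$ belongs to $C^2(G)$;
\item $w_1\le w_2$ on $D^\circ\setminus G$;
\item if $D=\cO$, then $w_1(\xl)\le w_2(\xl)$ and $w_1-w_2$ has left derivative
zero at $\xr$.
\end{enumerate}
Then $w_1\le w_2$ on $D$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Policy improvement algorithm and its convergence}\label{sec:pia}

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{Policy improvement}\label{alg}
\begin{algorithmic}[1]
\State Choose a policy $u^0$.
\For{$n=0,1,2,\dots$}
\State Evaluate: find $v^n\in C^2(D)$ with $\cR^{u^n}v^n=0$ on $D^\circ$.
\State Improve: choose
$u^{n+1}(x)\in\argmin_{u\in U}\{b^u(x)(v^n)'(x)+f^u(x)\}$ for each $x\in D$.
\EndFor
\end{algorithmic}
\end{algorithm}

The differential equations alone do not determine $v$ and $v^n$, so a side
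condition is needed. We treat two settings at once.
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item $D=(0,1)$, and $v$ and each $v^n$ are bounded.
\item $D=\cO$, $v\in C^1(\cO)$, and $v^n(\xl)=v(\xl)$, $(v^n)'(\xr)=v'(\xr)$
for every $n$.
\end{enumerate}

\begin{remark}\label{rem:reading}
Theorem 4.1 of \citet{na} is stated on $\cO$, with boundary values taken from
the cost of the current policy on the whole state space. Its proof (their
Appendix D.2) takes $v$ to be the value function, updates the policy throughout
$(0,1)$, and uses the equation for $v^n$ there. Thus $v$ and $v^n$ are
restrictions to $\cO$ of functions on $(0,1)$. These functions are bounded,
because the running cost is bounded by their Assumption 2.1. This is setting
(I). Setting (II) covers the other natural reading, in which the algorithm runs
on $\cO$ alone with exact Dirichlet data on the left and exact Neumann data on
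the right. Neither their theorem nor ours includes the Monte Carlo error in the
boundary data.
\end{remark}

\subsection{The convergence theorem}

\begin{theorem}\label{thm}
Let $\delta>0$ and let Assumption~\ref{as} hold. Let $v\in C(D)$ be a viscosity
solution of \eqref{eq:hjb} on $D^\circ$, and let $(v^n)_{n\ge0}$ be generated by
Algorithm~\ref{alg}, in setting \textup{(I)} or \textup{(II)}. Then, for every
$n\ge0$,
\[
v\le v^{n+1}\le v^n
\qquad\text{and}\qquad
\|v^{n+1}-v\|\le\kappa\,\|v^n-v\|,
\qquad\text{where}\quad
\kappa:=\frac{\delta+16K^2}{3\delta+16K^2}<1 .
\]
\end{theorem}

\begin{proof}
Fix $n$, and write $\pi:=u^{n+1}$, $d:=v^n-v^{n+1}$ and $z:=|\sigma d'|$.

\medskip\noindent
\emph{Step 1: monotonicity.} The action $\pi(x)$ maximizes $\cR^uv^n(x)$ over
$u$, and $\cR^\pi v^{n+1}=0$. Hence, on $D^\circ$,
\begin{equation}\label{eq:howard}
\cA^\pi d=\cR^\pi v^n=\cR v^n\ge\cR^{u^n}v^n=0 .
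\end{equation}
Apply Proposition~\ref{prop} with $G=D^\circ$, first to $(v,v^k)$ with $F=\cR$
for $k=n,n+1$, and then to $(v^{n+1},v^n)$ with $F=\cR^\pi$. This gives
$v\le v^{n+1}\le v^n$, and in particular $d\ge0$.

\medskip\noindent
\emph{Step 2: changing the action.} For every $u\in U$, we have
$|\cA^ud-\cA^\pi d|=|(b^u-b^\pi)d'|\le2Kz$. Together with \eqref{eq:howard},
this yields
\begin{equation}\label{eq:two}
-\cA^ud\le2Kz
\qquad\text{and}\qquad
\cR^uv^{n+1}=\cR^uv^n-\cA^ud\le\cA^\pi d-\cA^ud\le2Kz .
\end{equation}

\medskip\noindent
\emph{Step 3: the barrier.} Let $M:=\|v^n-v\|$. If $M=0$, Step 1 gives
$v^{n+1}=v$, so assume $M>0$. Put $h:=(1-\kappa)M>0$. The value of $\kappa$ is
chosen so that
\begin{equation}\label{eq:h}
\tfrac12\delta h+8K^2h=\delta\kappa M .
\end{equation}
Define
\begin{equation}\label{eq:barrier}
w:=v^{n+1}+\frac{\big((h-d)^+\big)^2}{2h},
\qquad
G:=\{x\in D^\circ:d(x)<h\}.
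\end{equation}
The function $w$ is bounded, is $C^1$ on $D$, and is $C^2$ on $G$. On
$D^\circ\setminus G$ the improvement is at least $h$, so
\[
w-v=(v^n-v)-d\le M-h=\kappa M .
\]
On $G$, write $t:=1-d/h\in(0,1]$ and $\phi:=w-v^{n+1}=ht^2/2$. Then
$\phi'=-td'$ and $\phi''=-td''+(d')^2/h$. Using $d=h(1-t)$, we find
\[
\cA^u\phi
=\frac{\delta ht^2}{2}+t\,(\delta d-\cA^ud)-\frac{z^2}{2h}
=\delta h\Big(t-\frac{t^2}{2}\Big)-t\,\cA^ud-\frac{z^2}{2h}.
\]
Since $t-t^2/2\le1/2$ and $0<t\le1$, it follows from \eqref{eq:two} and
\eqref{eq:h} that, for every $u\in U$,
\begin{equation}\label{eq:key}
\cR^uw=\cR^uv^{n+1}+\cA^u\phi
\le\frac{\delta h}{2}+4Kz-\frac{z^2}{2h}
\le\frac{\delta h}{2}+8K^2h=\delta\kappa M .
\end{equation}
Thus $\cR(w-\kappa M)\le0$ on $G$, and $w-\kappa M\le v$ on
$D^\circ\setminus G$. In setting (II) we also have $d(\xl)=0$ and $d'(\xr)=0$.
Therefore $(w-v)(\xl)=h/2\le\kappa M$ by \eqref{eq:h}, and $(w-v)'(\xr)=0$.
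Proposition~\ref{prop}, applied to $(w-\kappa M,v)$ with $F=\cR$, now gives
\[
v^{n+1}\le w\le v+\kappa M\quad\text{on }D. \qedhere
\]
\end{proof}

In view of Remark~\ref{rem:reading}, the following corollary contains Theorem
4.1 of \citet{na}. Its constant does not depend on $x$, and both the discount
rate and the initial policy are arbitrary.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, put $q:=\kappa^2\in(0,1)$ and
$C:=\|v^0-v\|^2<\infty$. Then
\[
|v(x)-v^n(x)|^2\le Cq^n\qquad\text{for all }x\in D\text{ and }n\ge0 .
\]
\end{corollary}

\begin{proof}
Iterate the contraction in Theorem~\ref{thm} and square.
\end{proof}

\begin{remark}
A large discount rate is unnecessary because of the term $-z^2/(2h)$ in
\eqref{eq:key}. It absorbs all the gradient terms at the price $8K^2h$, which is
small when $h$ is small. A small $\delta$ therefore only forces a small
threshold $h$, that is, a smaller gain per iteration.
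\end{remark}

\subsection{The SIS model}

\begin{example}\label{ex}
In the cyber risk model of \citet{na}, the action $u=(\eta,\rho)$ consists of a
prevention control $\eta\in[0,1]$ and an added recovery rate $\rho\ge0$, and
\begin{align*}
b^u(x)&=\alpha\eta(1-x)+\beta\eta^2x(1-x)-(\gamma+\rho)x,\\
f^u(x)&=a_0+a_Ix+\big(a_m^S+(a_m^I-a_m^S)x\big)(1-\eta)^2+a_rx\rho^2,
\end{align*}
with positive parameters. Take $D=\cO$ and $U=[0,1]\times[0,\bar\rho]$ with
$\bar\rho<\infty$. The coefficients are continuous on the compact set
$\cO\times U$, and $\sigma>0$ on $\cO$. Hence Assumption~\ref{as} holds with
$K=\max_{\cO\times U}|b^u(x)|/\sigma(x)$, and Theorem~\ref{thm} applies in
setting (II) for every $\delta>0$.
\end{example}

\begin{remark}\label{rem:sis}
On the whole of $(0,1)$, this drift violates the bound $|b^u|\le K\sigma$.
Indeed, as $x\to1$ we have $b^u(x)\to-(\gamma+\rho)<0$, while $\sigma(x)\to0$.
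Since \citet{na} assume that bound on $(0,1)$, their theorem has content only as
a statement about general coefficients satisfying their assumptions, and we have
proved it in that generality. We make no claim about the rate for the SIS
coefficients in setting (I).
\end{remark}

\section{Conclusion and future outlook}\label{sec:end}

When the drift is bounded by a multiple of the volatility, policy improvement
contracts the uniform error in settings (I) and (II), whatever the discount
rate. Where an iteration lowers the cost by at least $h$, the error falls by at
least $h$. On the remaining set, the barrier \eqref{eq:barrier} is a subsolution
of the HJB equation up to an error of order $h$, and comparison does the rest.

The argument leaves two questions open. The first is the rate for the SIS model
on all of $(0,1)$, where the drift-to-volatility ratio is unbounded. The second
is the case of controlled volatility. There a change of action also produces a
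second derivative of $d$ in \eqref{eq:two}, which our barrier does not absorb.

\appendix
\section{Proof of Proposition~\ref{prop}}\label{app}

Let $\psi(x):=-\log(x(1-x))$ if $D=(0,1)$, and $\psi(x):=x$ if $D=\cO$. In the
first case,
\[
\sigma\psi'=\sigma_0(2x-1),\qquad
\sigma^2\psi''=\sigma_0^2\big(x^2+(1-x)^2\big).
\]
So in both cases $\psi\ge0$, $|\sigma\psi'|\le\sigma_0$ and
$\sigma^2\psi''\le\sigma_0^2$. By Assumption~\ref{as},
\begin{equation}\label{eq:psi}
\cA^u\psi\ge-C_0\quad\text{for all }u\in U,
\qquad\text{where}\quad C_0:=\tfrac12\sigma_0^2+K\sigma_0 .
\end{equation}

Suppose that $w_1-w_2$ takes a value $2m>0$. For $\varepsilon>0$, the function
$w_1-w_2-\varepsilon\psi$ attains its maximum $m_\varepsilon$ at some
$x_\varepsilon\in D$, because either $D$ is compact or $\psi\to\infty$ at both
ends of $D$. For all small $\varepsilon$ we have $m_\varepsilon\ge m$, and so
$w_1(x_\varepsilon)>w_2(x_\varepsilon)$. If $D=\cO$, condition (iii) then
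excludes $x_\varepsilon=\xl$. It also excludes $x_\varepsilon=\xr$, where the
penalized function has left derivative $-\varepsilon<0$. By (ii), we conclude
that $x_\varepsilon\in G$.

If $w_2\in C^2(G)$, then $\varphi:=w_2+\varepsilon\psi+m_\varepsilon$ touches
$w_1$ from above at $x_\varepsilon$. By (i) and \eqref{eq:psi},
\[
0\ge F\varphi(x_\varepsilon)
\ge Fw_2(x_\varepsilon)-\varepsilon C_0+\delta m_\varepsilon
\ge\delta m-\varepsilon C_0 .
\]
If $w_1\in C^2(G)$, then $\varphi:=w_1-\varepsilon\psi-m_\varepsilon$ touches
$w_2$ from below at $x_\varepsilon$, and in the same way
\[
0\le F\varphi(x_\varepsilon)
\le Fw_1(x_\varepsilon)+\varepsilon C_0-\delta m_\varepsilon
\le\varepsilon C_0-\delta m .
\]
In either case $\delta m\le\varepsilon C_0$ for all small $\varepsilon>0$, which
is impossible. \qed

\end{document}
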